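# A short lattice proof that binary MTP₂ edge models are the limits of attractive Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a finite graph. A recent preprint proves that a binary distribution is a limit of strictly positive attractive Ising distributions on $G$ if and only if it is MTP₂ and is a product of finite nonnegative vertex and edge factors. We give a shorter, self-contained proof. One formula yields both implications, and it follows from two minimal choices: a polynomial with the fewest couplings and a minimal member of the support. The proof needs no network flows, no bounds on the factors and no contraction of coordinates.

## 1 Statement and relation to earlier work

Let $G=(V,E)$ be a finite simple graph. We identify $x\in\Omega=\{0,1\}^V$ with the set $\{i:x_i=1\}$. A probability mass function $p$ on $\Omega$, possibly with zeros, is **MTP₂** if

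$$p(a\cap b)\,p(a\cup b)\ge p(a)\,p(b)\qquad(a,b\in\Omega).$$

Its support $S=\{x:p(x)>0\}$ is then a **lattice**, meaning that it is closed under intersection and union.

Write $F(G)$ for the mass functions of the form

$$p(x)=\prod_{i\in V}\phi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j),\qquad 0\le\phi_i,\psi_{ij}<\infty,\tag{1}$$

and $F_2(G)$ for its MTP₂ members. Let $Q$ be the vector space of real polynomials

$$q(x)=c+\sum_{i\in V}h_ix_i+\sum_{ij\in E}J_{ij}x_ix_j.\tag{2}$$

The $J_{ij}$ are the **couplings**, and $q$ is **attractive** if all of them are nonnegative. The attractive Ising family $A(G)$ consists of the distributions proportional to $e^q$ with $q$ attractive. Limits and closures are pointwise.

**Theorem 1** ([1, Theorem 1]). *The equality $F_2(G)=\overline{A(G)}$ holds for each finite simple graph $G$. In particular, $F_2(G)$ is closed.*

This settles Conjecture 1 of Lauritzen [2]; see Section 4. The only earlier proof of the full statement that I know is in [1], and it has a separate construction for each inclusion. The first deletes constant coordinates, contracts the strong components of an implication graph, rewrites $\log p$ on the resulting poset and lifts it back to $G$. The second encodes each Ising energy as a cut function, applies the max-flow/min-cut theorem to obtain bounded factors with a controlled normalizer, and extracts a convergent subsequence. Below, Lemma 2 replaces the contraction and lifting, and Lemma 3 makes the flow argument unnecessary.

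Several ideas come from earlier work.

- For positive factors, the link between MTP₂ and attraction is [3, Theorem 7.5]. In the presence of zeros, [1] tests a combined coupling on four support points and places it on one edge. Lemma 2 keeps that test. The penalty in (6) is also from [1].
- Describing a lattice by implications between arbitrary pairs of coordinates goes back to Birkhoff [4]; see [5, Section 4] for MTP₂ supports. Kahle and Sullivant [6, Proposition 4.1 and Lemma 5.4] show that implications along edges suffice for pairwise Markov distributions on *natural* lattices, those with no constant or duplicated coordinates. Lemma 3 uses their observation that a violated Markov identity forces an edge. According to [1], their method also gives closedness after a contraction and a connectedness argument for the contracted classes. Lemma 3 treats every lattice directly and needs neither step.
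- Treating the support separately from the log-linear equations on it follows Geiger, Meek and Sturmfels [7, Theorems 3.1–3.2].

The contribution here is the pair of minimality arguments and the single proof of both inclusions. No cited result is used in that proof.

## 2 Nonnegative couplings on the support

For $a,b\in\Omega$, let $E(a,b)$ be the set of edges joining $a\setminus b$ to $b\setminus a$. On a vertex, or on an edge outside $E(a,b)$, the restrictions of $a$ and $b$ are comparable. They therefore equal the restrictions of $a\cap b$ and $a\cup b$ in some order. On an edge $ij\in E(a,b)$, the monomial $x_ix_j$ is $1$ at $a\cup b$ and $0$ at the other three points. Hence every $q\in Q$ satisfies

$$q(a\cap b)+q(a\cup b)-q(a)-q(b)=\sum_{ij\in E(a,b)}J_{ij},\tag{3}$$

and every $p\in F(G)$ satisfies

$$p(a\cap b)\,p(a\cup b)=p(a)\,p(b)\qquad\text{whenever }E(a,b)=\varnothing.\tag{4}$$

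**Lemma 2.** *Let $p$ be MTP₂ with support $S$. If some $q\in Q$ equals $\log p$ on $S$, then some attractive $q\in Q$ does.*

*Proof.* Choose such a $q$ with the fewest nonzero couplings, and suppose $J_{ij}\ne0$. As a function on $S$, the monomial $x_ix_j$ differs from $x_i$, from $x_j$, and from every other edge monomial with a nonzero coupling. Otherwise we could transfer $J_{ij}$ to that monomial and lower the count.

In particular, $S$ has a member containing $i$ but not $j$, and a member containing $j$ but not $i$. Their union contains both, so there is a smallest $w\in S$ containing both. Let $a$ be the largest member of $S$ inside $w\setminus\{j\}$, and $b$ the largest inside $w\setminus\{i\}$. Intersecting the two members just found with $w$ shows that $a$ and $b$ exist, with $i\in a$ and $j\in b$. Thus $ij\in E(a,b)$.

Take $k\in a\setminus b\subseteq w\setminus b$ and any $y\in S$.

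- If $i\notin y$, then $y\cap w\subseteq b$ by the choice of $b$, so $k\notin y$.
- If $i\in y$, then $y\cup b\supseteq w$ by the choice of $w$, so $k\in y$.

So $x_k=x_i$ on $S$. Symmetrically, $x_l=x_j$ on $S$ for each $l\in b\setminus a$. All edges in $E(a,b)$ therefore have the same monomial on $S$, and only $ij$ among them has a nonzero coupling. By (3),

$$J_{ij}=\log\frac{p(a\cap b)\,p(a\cup b)}{p(a)\,p(b)}\ge0.\qquad\square$$

## 3 Local constraints for the support

Given a support $S$, let $\mathcal D$ consist of those functions in the list

$$x_i,\quad 1-x_i\quad(i\in V),\qquad\quad x_i(1-x_j),\quad x_j(1-x_i)\quad(ij\in E)\tag{5}$$

that vanish everywhere on $S$.

**Lemma 3.** *Let $p$ be a mass function that satisfies (4) and whose support $S$ is a lattice. Then $S$ is the set of common zeros of $\mathcal D$ in $\Omega$.*

*Proof.* Let $x$ be a common zero; we must show $x\in S$. The vertex functions in (5) give $\min S\subseteq x\subseteq\max S$. Let $u$ be the largest member of $S$ inside $x$, and suppose $u\ne x$. Choose an inclusion-minimal $w\in S$ such that $u\subsetneq w\cap x$. One exists because $\max S$ satisfies this condition. Put

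$$a=w\cap x,\qquad b=u\cup(w\setminus x),$$

so that $a\cap b=u$ and $a\cup b=w$. The choice of $u$ gives $a\notin S$, whence $p(a)p(b)=0<p(u)p(w)$. By (4), there is an edge $ij$ with

$$i\in a\setminus b=(w\cap x)\setminus u,\qquad j\in b\setminus a=w\setminus x.$$

The function $x_i(1-x_j)$ is nonzero at $x$, so it is not in $\mathcal D$. Hence some $y\in S$ contains $i$ but not $j$. Then $u\cup(w\cap y)$ belongs to $S$, contains $u\cup\{i\}$ and lies inside $w\setminus\{j\}$. This contradicts the minimality of $w$. $\square$

*Proof of Theorem 1.* The case $V=\varnothing$ is trivial. Otherwise constants can be absorbed into a vertex factor, and (3) gives $A(G)\subseteq F_2(G)$. The MTP₂ inequalities are preserved by limits. So any $p$ in either $F_2(G)$ or $\overline{A(G)}$ is MTP₂ and is the limit of a sequence $p_n\in F(G)$, which may be constant. We show that every such $p$ lies in both sets.

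Let $S$ be the support of $p$. For large $n$ we have $p_n>0$ on $S$, so replacing the zero entries of its factors by $1$ does not change their product on $S$. Every function of two bits is a linear combination of $1,x_i,x_j,x_ix_j$. Taking logarithms therefore puts $\log(p_n|_S)$ in $Q|_S$. This is a linear subspace of $\mathbb R^S$, hence closed, so it also contains $\log(p|_S)$. By Lemma 2, $p=e^q$ on $S$ for some attractive $q$.

The identities (4) pass from $p_n$ to $p$, so Lemma 3 applies. Since each $d\in\mathcal D$ takes values in $\{0,1\}$, we have on all of $\Omega$

$$p\;=\;e^{q}\prod_{d\in\mathcal D}(1-d)\;=\;\lim_{t\to\infty}\exp\Big(q-t\sum_{d\in\mathcal D}d\Big).\tag{6}$$

The middle expression has the form (1), so $p\in F_2(G)$. The negative of each function in (5) is attractive, so the exponent on the right is attractive for $t\ge0$. The total mass of that exponential tends to $1$, so normalizing it does not change the limit. Hence $p\in\overline{A(G)}$. $\square$

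## 4 The edge-only convention

We use Lauritzen's notation as recorded in [1]. The class $M_I(G)$ consists of the binary mass functions that are products of finite real edge factors, with no vertex factors. The class $M_2(G)$ consists of the MTP₂ mass functions that are globally Markov for $G$. The following reduction is that of [1, Corollary 4].

**Corollary 4.** *The set $M_I(G)\cap M_2(G)$ is closed for each finite simple graph $G$.*

*Proof.* If $E=\varnothing$, then $M_I(G)$ has at most one member, whether or not a normalizing constant is permitted. Assume $E\ne\varnothing$, and let $p$ be a limit of members $p_n$ of the intersection. Polynomial equations and weak inequalities define $M_2(G)$, so $p\in M_2(G)$.

Taking absolute values of the factors shows that $p_n\in F_2(G)$, so Theorem 1 gives a representation (1) of $p$. No $p_n$ depends on the coordinates of isolated vertices, and hence neither does $p$. We may therefore set those coordinates to $0$ in (1), which makes their factors constant. Absorb these constants into one edge factor, and every other vertex factor into an incident edge factor. Then $p\in M_I(G)$. $\square$

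## 5 Two examples and an extension

The polynomial in Lemma 2 cannot be chosen arbitrarily. On a triangle, take $S=\{x:x_1=x_2\}$ and let $p$ be proportional to $\exp(2x_1x_3-x_2x_3)$ on $S$. This exponent has a negative coupling. On $S$ it equals the sparser, attractive polynomial $x_1x_3$, so $p$ is MTP₂.

Nor does the hypothesis on $\log p$ in Lemma 2 follow from MTP₂ and (4). An example of Gandolfi and Lenarda [8, Lemma 5.2], recalled in [1], shows this. On the cycle with edges $12,23,34,41$, take $S=\{x:x_3=x_4\}$ and $p(x)=2^{x_1x_2x_3}/9$ on $S$. It is MTP₂ because $S$ is a lattice and $x_1x_2x_3$ is supermodular. If $a,b$ are incomparable and $E(a,b)=\varnothing$, they differ exactly on $\{1,3\}$ or exactly on $\{2,4\}$, and both sides of (4) vanish. However, $\log p$ has degree three on $S\cong\{0,1\}^3$, so it is not in $Q|_S$.

The first equality in (6) does not need $q$ to be attractive, and its proof extends to clique factors. When $E(a,b)=\varnothing$, no clique meets both $a\setminus b$ and $b\setminus a$, so products of clique factors satisfy (4). Replace $Q$ by the span of the functions depending on a single clique, and omit Lemma 2. It follows that if a binary distribution has lattice support and is a limit of distributions with finite nonnegative clique factors on $G$, then it has such factors itself. This is [6, Theorem 5.5] without the assumption that the lattice is natural.

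**Disclosure.** This note was written by an AI system and has not been refereed or formally verified. No step relies on machine computation.

## References

[1] Unrefereed preprint on finite edge factorization of binary MTP₂ distributions and limits of attractive Ising distributions. This is the source paper for the present note; the copy consulted shows no title or author.

[2] S. Lauritzen, problem contribution to *Algebraic Structures in Statistical Methodology*, Oberwolfach Report 55/2022, 3125–3126. DOI 10.4171/OWR/2022/55.

[3] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik, Total positivity in Markov structures, *Ann. Statist.* 45 (2017), 1152–1184.

[4] G. Birkhoff, Rings of sets, *Duke Math. J.* 3 (1937), 443–454.

[5] S. Lauritzen, C. Uhler and P. Zwiernik, Total positivity in exponential families with application to binary variables, *Ann. Statist.* 49 (2021), 1436–1459.

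[6] T. Kahle and S. Sullivant, Lattice supported distributions and graphical models, arXiv:2411.03139 (2024).

[7] D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of graphical models, *Ann. Statist.* 34 (2006), 1463–1492.

[8] A. Gandolfi and P. Lenarda, A note on Gibbs and Markov random fields with constraints and their moments, *Math. Mech. Complex Syst.* 4 (2016), 407–422.
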